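# The Optimal Age-of-Information of Cellular Networks with Markovian Mobility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the minimum average Age of Information (AoI) in a multi-cell downlink with saturated traffic, when the users move independently according to finite Markov chains. For statistically identical users and an arbitrary mobility chain, we prove three results. First, serving the oldest user in each cell is exactly optimal. Second, the optimal AoI lies between $(2-\sqrt3)B$ and $B$, where $B$ is obtained from one linear system, and both constants are best possible. For reversible mobility, $B$ is given by the power dissipated in a resistor network whose conductances are the handover rates. Third, an explicit obstacle recursion gives the optimal AoI with a relative error that vanishes as the minimum user density of the covered cells grows, uniformly over network sizes, topologies and speeds. As an application, we obtain a scaling law in the user speed for a city with a power-law density. For heterogeneous users with observed Markov states, we give two convex programs. One determines the optimal AoI up to universal constants, and the other is asymptotically exact when every user class is dense.

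## I. Introduction and Related Work

The Age-of-Information of a user is the time elapsed since its most recent update was generated [2], [3]. For static User Equipments (UEs) attached to one Base Station (BS), the smallest achievable average AoI is well understood. Serving the oldest UE is optimal in symmetric networks, and an explicit expression gives the optimum within a factor of two in general [4]. A similar guarantee holds under general interference constraints [5]. In a cellular network, however, a UE that is starved in a crowded cell may soon reach an empty one. The freshness that the network can offer then depends on where the UEs gather and on how they move.

Banerjee, Bhattacharjee and Sinha [1] posed the problem of quantifying this effect. They proved a lower bound in terms of $g(\psi)$, the expected number of non-empty cells under the stationary occupancy distribution $\psi$. For $N$ identical UEs with success probability $p$, it reads
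$$\mathsf{AoI}^*\ge \frac{N}{2p\,g(\psi)}+\frac12. \tag{1}$$
They showed that a Multi-cell Max-Weight (MMW) policy is within a factor of two of (1) when every UE jumps to a uniformly random cell in every slot. The subsequent paper [6] establishes near-optimality in two special mobility scenarios. To our knowledge, neither an optimal policy nor the order of the optimal AoI was known for a general mobility chain.

Mobility has also been studied for gossip [7], [8], for ad hoc source–destination pairs [9], and for a controlled agent that visits static terminals [10]. Those models do not address the scheduling of cells shared by a moving population. The difficulty here is that slowly moving UEs keep the same competitors for many slots. Ages and locations are then dependent, whereas the drift argument of [1] uses their independence.

### Our contributions

All results concern saturated traffic and independent, stationary, finite-state Markov mobility. The first four assume statistically identical UEs. They allow the channel quality to vary between cells, except in the fourth.

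- We show that MMW is exactly optimal for every mobility chain and every horizon (Theorem 1).
- We determine the optimal AoI of every such network within the factor $2+\sqrt3$ by a linear system with one unknown per cell. The constants in this comparison are sharp (Theorem 2).
- We give an asymptotically exact formula for dense networks. Its error bound depends only on the smallest mean population of a covered cell (Theorem 3).
- We show that (1) is accurate within an additive $1/p$ whenever $\psi$ is uniform. For non-uniform $\psi$ it can be too small by a power of $N$, and $\psi$ alone does not determine the order of the AoI (Propositions 1 and 2).
- We extend both formulas to heterogeneous UEs with observed Markov mobility and channel states, with a larger constant in the first (Theorem 4).

Several ingredients have precedents. Theorem 1 adapts the sorted-age comparison of [4], [11] to moving UEs. The recursion in Theorem 3 is a discrete form of the obstacle problem for Root's solution of the Skorokhod embedding problem [12], [13], [14]. Our fixed-priority construction, and the fact that one extra UE creates only one discrepancy, parallel the analysis of Ranking in online matching [15]. The request-and-select policy of Section III is a form of contention resolution [16].

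Section II treats identical UEs, and Section III treats heterogeneous UEs. Section IV lists open problems. The proofs are in the Appendix.

## II. AoI Minimization with Identical Mobile UEs

*a) Channel model:* There are $N\ge2$ UEs and $M$ cells. In each slot, the BS of cell $j$ may transmit to one UE in that cell. The transmission succeeds with probability $p_j\in[0,1]$, independently of everything else. The outcome is not known in advance. A cell is *covered* if $p_j>0$.

*b) Mobility model:* At the end of each slot, the UEs move independently according to a transition matrix $P$. They start independently from a stationary distribution $\psi$ with positive entries. We assume only that each communicating class of $P$ contains a covered cell. In particular, $P$ may be periodic, non-reversible, or the identity. Write
$$\rho_j=N\psi_j,\qquad g_j=1-(1-\psi_j)^N$$
for the mean population of cell $j$ and the probability that it is non-empty. Thus $g(\psi)=\sum_j g_j$.

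*c) Packet arrivals and system states:* Every BS has a fresh packet in every slot. The age of UE $i$ starts at $h_i(1)=1$. We have $h_i(t+1)=1$ if UE $i$ receives a packet in slot $t$, and $h_i(t+1)=h_i(t)+1$ otherwise.

*d) Policy space and performance metric:* A policy may be centralized and randomized, and it may use the current locations and the whole past. The optimal AoI is
$$\mathsf{AoI}^*=\inf_\pi\ \limsup_{T\to\infty}\frac1{NT}\sum_{t=1}^T\sum_{i=1}^N\mathbb E^\pi h_i(t).$$

Products, quotients, positive parts and inequalities of vectors are taken coordinatewise. For a non-negative vector $u$, we write $|u|$ for the sum of its entries.

### A. Converse and Achievability

For identical UEs, the MMW policy of [1] serves a UE of largest age in each cell. It uses no knowledge of $P$.

> **Theorem 1 (Exact optimality).** In the above model, any policy $\pi$ can be coupled with MMW so that, in every slot, the sorted age vector under MMW is at most the sorted age vector under $\pi$. Hence MMW attains $\mathsf{AoI}^*$. It also minimizes, in every slot, the expectation of every symmetric non-decreasing function of the ages.

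The proof is in Appendix A. The harder task is to find the value of $\mathsf{AoI}^*$, since the controlled system is an infinite-state chain of $N$ interacting UEs.

Let $X(t)$ be the stationary trajectory of a single UE. For a vector $s\ge0$, define
$$B(s)=1+\sum_{a\ge1}\mathbb E\prod_{t=1}^a\frac1{1+s_{X(t)}}. \tag{2}$$
If $s$ is positive somewhere in each communicating class, conditioning on the first step gives
$$B(s)=1+\sum_j\psi_jz_j,\qquad\text{where}\quad (I-P+\operatorname{diag}s)\,z=\mathbf 1. \tag{3}$$

> **Theorem 2 (Converse and achievability).** In the above model, let $r_j=p_jg_j/\rho_j$, $s_j=r_j/(1-r_j)$ and $B=B(s)$. Then
> $$(2-\sqrt3)\,B\ \le\ \mathsf{AoI}^*\ \le\ B.$$
> Neither constant can be improved over this class of networks.

Note that $r_j<1$ because $N\ge2$. The bounds are proved in Appendix B and their sharpness in Appendix D.

*Discussion:* For i.i.d. uniform mobility and $p_j=p$, we get $B=N/(p\,g(\psi))$, which is the achievability bound of [1]. For static UEs, we get $B=\sum_jN\psi_j^2/(p_jg_j)$.

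When $P$ is reversible with respect to $\psi$, the formula has an electrical meaning. Join cells $j$ and $k$ by the conductance $\rho_jP_{jk}$, which is the mean number of handovers from $j$ to $k$ per slot. Join cell $j$ to the ground by the conductance $\rho_js_j$, and inject the current $\rho_j$ there. Then (3) is Kirchhoff's law for the voltages $z$, and $N(B-1)$ is the dissipated power. By the Dirichlet principle,
$$N(B-1)=\max_f\Big\{2\sum_j\rho_jf_j-\sum_{j<k}\rho_jP_{jk}(f_j-f_k)^2-\sum_j\rho_js_jf_j^2\Big\}. \tag{4}$$
By Thomson's principle, it is also the least energy $\sum(\text{current})^2/\text{conductance}$ of a flow that carries the injected currents to the ground [17, Ch. 2]. In particular, for fixed $N$, $\psi$ and $p$, raising reversible handover rates never increases $B$.

*Dense networks:* The constant-factor gap disappears at high density if we use a nonlinear recursion. For a vector $c\ge0$, define
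$$v_0=\rho,\qquad v_{a+1}=(v_a-c)^+P,\qquad A(c)=\frac1N\sum_{a\ge0}|v_a|. \tag{5}$$

> **Theorem 3 (Asymptotically exact formula).** In the above model, let $\rho_{\min}=\min\{\rho_j:p_j>0\}$. Then
> $$\big(1-9\rho_{\min}^{-1/6}\big)\,\mathsf{AoI}^*\ \le\ A(p)\ \le\ \mathsf{AoI}^*.$$
> In particular, $\mathsf{AoI}^*/A(p)\to1$ along any sequence of such networks with $\rho_{\min}\to\infty$.

The proof is in Appendix C.

*Discussion:* The entry $v_a(j)$ is the fluid mass of UEs in cell $j$ with age greater than $a$. The fluid serves the UEs whose age exceeds a threshold that depends on the cell. These thresholds form a Root barrier. The lower bound is an analogue of Rost's theorem that such barriers minimize convex functions of a stopping time [13], [14].

The main content of Theorem 3 is that the stochastic network attains the fluid value uniformly. The parameters $M$, $P$ and $p$ may vary arbitrarily with $N$, and no mixing condition is needed. The explicit error bound is informative only at very large densities, and we do not claim that its exponent is sharp.

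### B. Effect of Mobility on AoI

When the UEs are spread evenly, their motion hardly matters.

> **Proposition 1.** If $\psi$ is uniform and $p_j=p>0$ for all $j$, then for every $P$,
> $$\frac N{2Mp}+\frac12\ \le\ \mathsf{AoI}^*\ \le\ \frac{N-1}{2Mp}+\frac1p.$$

Hot spots change this picture. Consider a city whose cells are the points $x\in\mathbb Z^2$ with $\|x\|\le2N$, where $\|\cdot\|$ is the maximum norm. Let $\psi_x\propto(1+\|x\|)^{-\beta}$ with $\beta>2$. In each slot, with probability $\nu\in[0,1]$, a UE picks one of its four lattice neighbours $y$ uniformly. It moves there with probability $\min\{1,\psi_y/\psi_x\}$, where $\psi_y=0$ outside the city. The speed $\nu$ has no effect on $\psi$.

> **Proposition 2.** In this city, with a common success probability $p\in(0,1)$,
> $$\mathsf{AoI}^*=\Theta\left(\frac{N}{(1+\nu N)^{2/(\beta+2)}}\right).$$
> The implied constants depend only on $\beta$ and $p$.

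Both propositions are proved in Appendix E. In the city, $g(\psi)=\Theta(N^{2/\beta})$, so the bound (1) is $\Theta(N^{1-2/\beta})$ at every speed. The true behaviour is as follows.

- **Slow UEs:** If $\nu=O(1/N)$, the AoI is $\Theta(N)$, as in a single cell.
- **Intermediate speeds:** For $\nu\ge1/N$, the AoI decreases as $\nu^{-2/(\beta+2)}$.
- **Fast UEs:** At $\nu=1$, the AoI is $\Theta(N^{1-2/(\beta+2)})$, which still exceeds (1) by a power of $N$.

## III. AoI Minimization with Heterogeneous Mobile UEs

*Channel and mobility model:* The UEs are now divided into classes. Class $k$ has $N_k\ge1$ members, so every UE may form its own class. The state of a class-$k$ UE is a stationary irreducible chain on a finite set, with transition matrix $P_k$ and distribution $\psi_k$. Different UEs are independent.

A state $x$ specifies the cell of the UE and its success probability $p_k(x)$, which is positive in at least one state of each class. The state may also record a position, a destination or a fading level. Each BS observes the current states of its UEs and serves at most one UE per slot. This covers the UE-dependent channels of [1], discretized waypoint models with observed destinations, and observed Markov fading.

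*Two convex programs:* Put $\rho_k=N_k\psi_k$. Let $B_k$ and $A_k$ be the functions (2) and (5) for class $k$, with $N_k$ in place of $N$. Let $\mathcal S$ be the set of time shares $b$ satisfying
$$0\le b_k(x)\le\rho_k(x),\qquad \sum_{(k,x)\text{ in cell }j}b_k(x)\le1\quad\text{for all }j.$$
Define
$$\mathcal B=\inf_{b\in\mathcal S}\sum_k\frac{N_k}N\,B_k\Big(\frac{p_kb_k}{\rho_k}\Big),\qquad \mathcal A=\inf_{b\in\mathcal S}\sum_k\frac{N_k}N\,A_k(p_kb_k).$$
Both programs are convex. Indeed, each product in (2) is log-convex in $s$, and each entry of $v_a$ in (5) is convex in $c$ by induction.

> **Theorem 4 (Converse and achievability).** In the heterogeneous model:
>
> (a) $(2-\sqrt3)\,\mathcal B\le\mathsf{AoI}^*\le(2+\sqrt3)\,\mathcal B$.
>
> (b) $(1-9\rho_{\min}^{-1/6})\,\mathsf{AoI}^*\le\mathcal A\le\mathsf{AoI}^*$, where $\rho_{\min}=\min\{\rho_k(x):p_k(x)>0\}$.

The proof is in Appendix F. Once $b$ has been computed, both achievability bounds come from distributed policies.

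*Request-and-select, for (a):* In each slot, a class-$k$ UE in state $x$ makes a request with probability $b_k(x)/\rho_k(x)$, independently. Each BS serves a uniformly chosen requester. This policy does not use the ages.

*Time-shared MMW, for (b):* In each slot, each BS picks a pair $(k,x)$ in its cell with probability $b_k(x)$, and it idles with the remaining probability. It serves the oldest class-$k$ UE in state $x$, if there is one.

For static UEs in a single cell, $\mathcal B=1+\frac1N\big(\sum_ip_i^{-1/2}\big)^2$. Thus $\mathcal B$ extends the square-root expression of [4] to mobile networks.

## IV. Conclusion and Future Work

For independent Markov mobility, the optimal AoI of a cellular network is determined up to universal constants by the motion of single UEs and the loads of the cells. At high density it is determined asymptotically exactly. For identical UEs, MMW attains it at every density.

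The true rate of convergence in Theorem 3 remains open. Our example for the lower constant in Theorem 2 is non-reversible, so that constant may improve for reversible chains. It would also be useful to treat UEs that travel in groups, and mobility states that the scheduler cannot observe.

## V. Appendix

### A. Proof of Theorem 1

We construct the two systems together. We maintain a pairing of their UEs in which partners occupy the same cell and the MMW partner is no older. Initially the two systems are identical.

In each slot and cell, use the same success indicator in both systems. Let the ages in a cell be $a_1\ge\dots\ge a_m$ under MMW and $b_1\ge\dots\ge b_m$ under $\pi$. The pairing gives $a_l\le b_l$ for all $l$.

If the indicator is a failure, all ages increase by one and these inequalities persist. If it is a success, the sorted ages under MMW become $(a_2+1,\dots,a_m+1,1)$. Whichever UE the policy $\pi$ serves, and also if it idles, its sorted ages become at least $(b_2+1,\dots,b_m+1,1)$. The inequalities persist in this case too.

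Now pair the UEs afresh within each cell, in sorted order. Let each MMW UE make the same move as its new partner. The pairing is determined before the moves are drawn. Given the past, the moves in the MMW system are therefore independent and have the law prescribed by $P$. Both systems have the correct distribution, and the pairing is maintained. ∎

### B. Proof of the Bounds in Theorem 2

We argue in a form that also applies to one class of Section III. A *population* consists of $n$ UEs with a common transition matrix $P$ and stationary distribution $\psi>0$ on a finite set of states. We put $\rho=n\psi$ and define $A$ and $B$ with $n$ in place of $N$.

#### 1) A converse for arbitrary policies

> **Lemma 1.** Fix a population and a causal policy. Suppose that, along some sequence $T\to\infty$, the average age $\frac1{nT}\sum_{t\le T}\sum_i\mathbb Eh_i(t)$ tends to $H<\infty$. Suppose also that, along this sequence, the expected number of deliveries per slot to UEs in state $x$ has limit superior at most $c_x$. Then:
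>
> (i) $H\ge A(c)$;
>
> (ii) $H\ge(2-\sqrt3)B(s)$ for every $s$ with $\rho s\ge c$.

*Proof.* (i) By a diagonal argument, pass to a subsequence along which the following time averages converge for all $a$ and $x$. Let $y_a(x)$ be the limiting mean number of UEs in state $x$ with age greater than $a$. Let $\kappa_a(x)$ be the limiting rate of deliveries to them. Then
$$y_0=\rho,\qquad y_{a+1}=(y_a-\kappa_a)P,\qquad 0\le\kappa_a\le\min\{y_a,c\}. \tag{6}$$
Hence $y_{a+1}\ge(y_a-c)^+P$, and induction gives $y_a\ge v_a$. By Fatou's lemma, $nH\ge\sum_a|y_a|\ge nA(c)$.

(ii) By monotone convergence in (2), we may assume $s>0$. Let $z\ge0$ solve (3), and write $B=B(s)$. Then $Pz\ge z-\mathbf 1$. Since $P$ is a contraction of $L^2(\psi)$,
$$\sum_x\psi_xs_xz_x^2=\sum_x\psi_xz_x-\langle z,(I-P)z\rangle_\psi\le B. \tag{7}$$

Pick a UE uniformly at random. Let $X(t)$, $h(t)$ and $d(t)$ be its state, age and delivery indicator, so that $h(t+1)=1+(1-d(t))h(t)$. Put $\phi(t)=\mathbb E[h(t)z_{X(t)}]$. The Markov property and the inequality $Pz\ge z-\mathbf 1$ give
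$$\begin{aligned}\phi(t+1)&=B-1+\mathbb E\big[(1-d(t))h(t)(Pz)_{X(t)}\big]\\&\ge B+\phi(t)-\mathbb E\big[d(t)h(t)z_{X(t)}\big]-\mathbb Eh(t+1).\end{aligned}$$
Summing over $t<T$,
$$(T-1)B\le\phi(T)+\sum_{t\le T}\mathbb Eh(t)+\sum_{t\le T}\mathbb E\big[d(t)h(t)z_{X(t)}\big]. \tag{8}$$

Between deliveries the age runs through $1,2,\dots$. Hence, on every sample path, each of $h(T)^2$ and $\sum_{t\le T}d(t)h(t)^2$ is at most $2\sum_{t\le T}h(t)$. The first bound gives $\phi(T)=O(\sqrt T)$ along our sequence. The rate assumption and (7) give
$$\limsup\frac1T\sum_{t\le T}\mathbb E\big[d(t)z_{X(t)}^2\big]\le B.$$
Apply the Cauchy–Schwarz inequality to the last sum in (8), divide by $T$, and pass to the limit. We obtain $B\le H+\sqrt{2HB}$. This is equivalent to $H\ge(2-\sqrt3)B$. ∎

#### 2) The clearing process

Take a population with $n\ge2$, and partition its states into groups. Let $c\ge0$ have sum at most one on each group, and let it be positive somewhere in each communicating class.

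In each slot, each group independently produces at most one *token*, which appears in state $x$ with probability $c_x$. The tokens are independent of the trajectories. A token delivers a packet to the oldest UE in its state, if there is one. MMW is the case of singleton groups and $c=p$.

Fix a slot $t$. Let $U_a(x)$ be the number of UEs in state $x$ in slot $t+a$ whose age exceeds $a$. These are the UEs that received nothing in slots $t,\dots,t+a-1$, and they are older than all the others. So $U_a$ evolves autonomously. Each token removes one of these UEs from its state, if one is present, and the survivors then move independently. The law of this process does not depend on $t$.

Put $u_a=\mathbb EU_a$ and $q_a(x)=\mathbb P(U_a(x)>0)$. Then
$$u_0=\rho,\qquad u_{a+1}=(u_a-cq_a)P. \tag{9}$$
Moreover, $\sum_i\mathbb Eh_i(t)=\sum_{a<t}|u_a|$. The average AoI of the token policy is therefore
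$$H=\frac1n\sum_{a\ge0}|u_a|. \tag{10}$$

The law of the counts does not depend on which survivor a token removes. We may thus use the following realization, which we call the *clearing process*. Particles $1,\dots,n$ follow independent stationary trajectories $X_i(a)$, $a\ge0$. At each step, each token removes the surviving particle of **smallest index** in its state. The vector $U_a$ counts the survivors before the removals of step $a$. The fate of a particle is unaffected by particles of larger index.

> **Lemma 2.** Run two copies of the clearing process with the same trajectories and tokens. Suppose that at step $b$ the second copy has the survivors of the first and one extra particle, in state $y$. Then at all later steps it has the survivors of the first and at most one extra particle. Given the past, the probability that there is an extra particle in state $x$ at step $a\ge b$ is at most $P^{a-b}(y,x)$.

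*Proof.* The copies make different removals only when a token meets the extra particle and that particle has the smallest index in its state. The second copy then removes the extra particle. The first copy removes the next particle in that state, if there is one, and this particle becomes the new extra particle. So a removal either ends the discrepancy or leaves it in the same state. The identity of the extra particle is determined before the next move, so that move has law $P$. ∎

The next lemma replaces the independence of ages and locations used in [1]. Let $g_x=1-(1-\psi_x)^n$.

> **Lemma 3.** For all $a$ and $x$, we have $q_a(x)\ge g_x\,u_a(x)/\rho_x$.

*Proof.* If $\psi_x=1$, this follows from $U_a(x)\le n$. So assume $\psi_x<1$. Let $E_i$ be the event that $i$ is the smallest index counted by $U_a(x)$, and put $\alpha_i=\mathbb P(E_i)$. The event $E_i$ is independent of the trajectories of larger index. Hence
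$$q_a(x)=\sum_i\alpha_i,\qquad u_a(x)\le\sum_i\alpha_im_i,\qquad\text{where } m_i=1+(n-i)\psi_x.$$

We claim that $\alpha_{i+1}\ge(1-\psi_x)\alpha_i$. Delete particle $i$ from the start. Let $E'$ be the event that, in the reduced system, $i+1$ is the smallest survivor in state $x$ at step $a$. This event has probability $\alpha_i$ and is independent of $X_i$.

Now restore particle $i$. The particles of smaller index are unaffected, and on $E'$ particle $i+1$ still survives, by Lemma 2. Therefore $E'\cap\{X_i(a)\ne x\}\subseteq E_{i+1}$, which proves the claim.

Let $w_i=\psi_x(1-\psi_x)^{i-1}$. Decomposing a binomial variable according to its first success gives $\sum_iw_i=g_x$ and $\sum_iw_im_i=\rho_x$. By the claim, $\alpha_i/w_i$ is non-decreasing, while $m_i$ is decreasing. Chebyshev's sum inequality with weights $w_i$ gives
$$g_x\sum_i\alpha_im_i\le\rho_x\sum_i\alpha_i.\qquad∎$$

#### 3) Conclusion

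Put $r=cg/\rho$ and $s=r/(1-r)$. Define $\ell_0=\rho$ and $\ell_{a+1}=((1-r)\ell_a)P$. By (9), Lemma 3 and induction,
$$u_a\le\ell_a. \tag{11}$$
Since $1-r=1/(1+s)$, we have $\frac1n\sum_a|\ell_a|=B(s)<\infty$. So (10) gives $H\le B(s)$.

A delivery in state $x$ needs both a token and a UE there. Its rate is therefore $c_xg_x\le\rho_xs_x$, and Lemma 1(ii) applies. Thus every token policy satisfies
$$(2-\sqrt3)B(s)\le H\le B(s). \tag{12}$$
For MMW, $H=\mathsf{AoI}^*$ by Theorem 1. ∎

### C. Proof of Theorem 3

Lemma 1(i) gives $A(p)\le\mathsf{AoI}^*$. For the other bound, we prove that every token policy satisfies
$$H-A(c)\le9\rho_{\min}^{-1/6}H,\qquad \rho_{\min}=\min\{\rho_x:c_x>0\}. \tag{13}$$
This is trivial if $\rho_{\min}\le2$. Otherwise put $\varepsilon=(2/\rho_{\min})^{1/3}<1$.

*Step 1: A variance bound that is uniform in time.* We use the Efron–Stein inequality in the following form [18, Thm. 3.1]. If $Z$ is a square-integrable function of finitely many independent variables, and $Z_l$ is any square-integrable function of all but the $l$-th, then $\operatorname{Var}Z\le\sum_l\mathbb E(Z-Z_l)^2$.

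Take $Z=U_a(x)$ in the clearing process. The independent variables are the $n$ trajectories and the token outcomes of each group at the steps $b<a$.

For a trajectory, let $Z_l$ be the count with that particle deleted. By Lemma 2, $|Z-Z_l|\le1$ and $\mathbb P(Z\ne Z_l)\le(\psi P^a)_x=\psi_x$. These terms contribute at most $\rho_x$.

For a token outcome at step $b$, let $Z_l$ be the count with that token suppressed. For each state $y$ of the group, this creates one extra particle in $y$ with probability $c_yq_b(y)$. By Lemma 2 and (9), these terms contribute at most
$$\sum_{b<a}\big((cq_b)P^{a-b}\big)_x=\rho_x-u_a(x).$$
Hence
$$\operatorname{Var}U_a(x)\le2\rho_x. \tag{14}$$

*Step 2: Comparison with the fluid.* We show by induction that
$$u_a\le(1-\varepsilon)v_a+\varepsilon\rho. \tag{15}$$
This holds for $a=0$. Since $\rho P=\rho$, the induction step follows once we show that, for each $x$,
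$$u_a(x)-c_xq_a(x)\le(1-\varepsilon)(v_a(x)-c_x)^++\varepsilon\rho_x.$$
This is immediate if $c_x=0$ or $u_a(x)\le\varepsilon\rho_x$. Otherwise, (14) and Chebyshev's inequality give $1-q_a(x)\le2/(\varepsilon^2\rho_x)\le\varepsilon$. The required inequality then follows from the induction hypothesis.

Combining (11) and (15), we get
$$H-A(c)\le W:=\sum_{a\ge0}\sum_x\psi_x\min\{\varepsilon,\ell_a(x)/\rho_x\}. \tag{16}$$

*Step 3: Summing the errors over all ages.* We show that $W\le2\sqrt\varepsilon\,B$, where $B=B(s)$.

Take a two-sided stationary trajectory $X$. Given $X$, mark each time $t$ independently with probability $r_{X(t)}$. Let $-\sigma$ be the last marked negative time, and let $\tau-1$ be the first marked non-negative time. Then:

- $\mathbb P(\sigma>a\mid X(0)=x)=\ell_a(x)/\rho_x$, and $\mathbb E\sigma=\mathbb E\tau=B$.
- By the Markov property, $\sigma$ and $\tau$ are independent given $X(0)$.
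- By stationarity, $\mathbb P(\sigma=i,\tau=j)$ depends only on $i+j$, for $i,j\ge1$.

Let $\mathcal E$ be the event that $\sigma$ lies in the top $\varepsilon$-fraction of its conditional distribution given $X(0)$. Ties are split by an independent random variable, so that $\mathbb P(\mathcal E\mid X(0))=\varepsilon$. The first property gives $W=\mathbb E[\sigma\mathbf 1_{\mathcal E}]$. The second gives $\mathbb E[\tau\mathbf 1_{\mathcal E}]=\varepsilon B$.

For integers $J,l\ge1$, grouping the terms of a decreasing sequence into blocks of length $J+1$ gives
$$\sum_{j\ge1}\big(l-(J+1)j\big)^+\le\frac1{J+1}\sum_{j\ge1}(l-j)^+.$$
Condition on $\sigma+\tau=l$ and use the third property. It follows that $\mathbb E(\sigma-J\tau)^+\le B/(J+1)$. Since $\sigma\le J\tau+(\sigma-J\tau)^+$,
$$W\le\Big(J\varepsilon+\frac1{J+1}\Big)B.$$
The choice $J=\lfloor\varepsilon^{-1/2}\rfloor$ gives $W\le2\sqrt\varepsilon B$.

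Finally, (12) gives $B\le(2+\sqrt3)H$. Since $2^{7/6}(2+\sqrt3)<9$, the bound (13) follows from (16). ∎

### D. Sharpness in Theorem 2

For the upper constant, take $N=2$, $p_j=1$ and i.i.d. uniform mobility. Then $1\le\mathsf{AoI}^*\le B=2/g(\psi)$, and $B\to1$ as $M\to\infty$.

For the lower constant, we build a network with many time scales.

*The network.* Fix integers $K>m\ge1$, and let $\gamma=3^{1/(2m)}$. Put $e_k=\gamma^{-2k}$ for $1\le k\le K-m$, and $e_k=0$ for all other integers $k$. Put $F_k=\sum_{i=k-m}^ke_i$. Let $D$ be a large integer.

There are $K$ *gate* cells, and gate $k$ has success probability $e_k$. For $1\le k\le K-m$, *road* $k$ leads from gate $k+m$ to gate $k$. It consists of $L_k=\lceil D^2\gamma^k\rceil$ uncovered cells, traversed at one cell per slot.

A UE leaves gate $k$ with probability $1/D$ per slot. On leaving, it enters road $k-m$ with probability $e_{k-m}/F_k$, and it goes to gate $k+1$ otherwise. At gate $K$ the former probability is one.

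Since $F_k=e_k+F_{k-1}-e_{k-1-m}$, the measure with mass $DF_k$ on gate $k$ and mass $e_k$ on each cell of road $k$ is stationary. Let $N$ be the integer part of its total mass. Then $\rho$ is this measure multiplied by a factor that is at most one and tends to one. All limits below are taken as $D\to\infty$, with $m$ and $K$ fixed.

*The optimal AoI.* Start with mass $\rho$, move it by $P$, and remove mass when it arrives at a gate from a road. At most $e_k$ is removed at gate $k$ in each step. The remaining mass $y_a$ therefore satisfies (6) with $c=p$, and so $y_a\ge v_a$.

The mass starting on road $k$ contributes $(1+o(1))e_kL_k^2/2=(1+o(1))D^4/2$ to $\sum_a|y_a|$. The mass starting in the gates is $O(D)$ and survives for a mean time $O(D^2)$. Since $\rho_{\min}\to\infty$, Theorem 3 gives
$$N\,\mathsf{AoI}^*\le(1+o(1))(K-m)D^4/2. \tag{17}$$

*The value of $B$.* Let $z_k$ be the solution of (3) at gate $k$, and put $\omega_k=\liminf z_k/L_k\ge0$. Along road $k$, the solution takes the values $z_k+L_k,\dots,z_k+1$. Summing over the roads and using (17),
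$$\liminf\frac B{\mathsf{AoI}^*}\ge\frac1{K-m}\sum_{k=1}^{K-m}(1+2\omega_k). \tag{18}$$

For $m<k\le K-m$, we have
$$\frac{e_k}{F_k}=\delta:=\frac{\gamma^2-1}{3\gamma^2-1},\qquad \frac{e_{k-m}}{F_k}=3\delta,\qquad Ds_k\to\delta.$$
Equation (3) at such a gate gives
$$(1+Ds_k)z_k\ge(1-3\delta)z_{k+1}+3\delta(L_{k-m}+z_{k-m}).$$
Dividing by $L_k$ and passing to the limit,
$$\omega_k\ge\lambda\omega_{k+1}+\mu(1+\omega_{k-m}),\qquad\lambda=\frac{(1-3\delta)\gamma}{1+\delta},\quad\mu=\frac{\sqrt3\,\delta}{1+\delta}.$$

As $m\to\infty$, we have $\delta\to0$ and $\gamma=1+\delta+o(\delta)$. Hence $1-\lambda-\mu=(3-\sqrt3)\delta+o(\delta)$, which is positive for large $m$. Iterating the last inequality $l$ times gives
$$\omega_k\ge\big(1-(\lambda+\mu)^l\big)\frac\mu{1-\lambda-\mu}\qquad\text{for }lm<k\le K-lm.$$
Insert this in (18). Let $K\to\infty$, then $l\to\infty$, and then $m\to\infty$. The resulting lower bound tends to
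$$1+\frac{2\sqrt3}{3-\sqrt3}=2+\sqrt3.\qquad∎$$

### E. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* The lower bound follows from (1) and $g(\psi)\le M$.

For the upper bound, let $\zeta_i$ be the number of steps at which particle $i$ is counted in the clearing process. The expected number of tokens that appear in its cell during these steps is $p\,\mathbb E\zeta_i$. Each such token removes either $i$ or a particle $i'<i$.

The time and place of the removal of $i'$ are independent of $X_i$. So $X_i$ is at that place at that time with probability at most $1/M$. Hence $p\,\mathbb E\zeta_i\le1+(i-1)/M$. Average over $i$ and use (10). ∎

*Proof of Proposition 2.* The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $\beta$ and $p$. The chain is reversible, and $\rho_x\asymp N(1+\|x\|)^{-\beta}$. An edge at $x$ has conductance $\asymp\nu\rho_x$. Since $r_x\le p<1$, the ground conductance at $x$ is $\asymp g_x\asymp\min\{1,\rho_x\}$.

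Let $R=\lceil(1+\nu N)^{1/(\beta+2)}\rceil$. Then $R\le N$ and $R^{\beta+2}\lesssim N$. By Theorem 2, it suffices to show that $N(B-1)\asymp N^2/R^2$.

*Lower bound.* In (4), take $f_x=\theta\min\{1,(2-\|x\|/R)^+\}$. The linear term is $\gtrsim\theta N$. The quadratic terms sum to
$$\lesssim\theta^2(\nu NR^{-\beta}+R^2)\lesssim\theta^2R^2.$$
Optimizing over $\theta$ gives $N(B-1)\gtrsim N^2/R^2$.

*Upper bound.* We exhibit a flow. Sending the current of cell $x$ straight to the ground costs energy $\lesssim\rho_x^2+\rho_x$. If $\nu N\le1$, do this in every cell. The total energy is $\lesssim N^2$, and $R\le2$.

Suppose now that $\nu N>1$, so that $\nu N\asymp R^{\beta+2}$. Ground the cells with $\|x\|>R$ directly. This costs
$$\lesssim N^2R^{2-2\beta}+N\lesssim N^2/R^2.$$

For $\|x\|\le R$, choose $y$ uniformly among the cells with $\|y-x\|\le R$. Send one unit of current from $x$ to $y$ along a shortest lattice path that stays within bounded distance of the straight segment, and ground it at $y$. Let $\Theta_x$ be the expectation of this unit flow.

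There are $O(1+d)$ edges at distance $d$ from $x$. Each carries $O(1/(1+d))$, because it is used only if $y$ lies in a cone of that angle. Each has resistance
$$\lesssim\frac{(1+\|x\|)^\beta+(1+d)^\beta}{\nu N}.$$
Each possible endpoint $y$ grounds a current $O(R^{-2})$. Its ground conductance is $\gtrsim1$, since $\rho_y\gtrsim NR^{-\beta}\gtrsim1$. Therefore
$$\operatorname{Energy}(\Theta_x)\lesssim\frac1{R^2}+\frac{(1+\|x\|)^\beta\log(2R)+R^\beta}{\nu N}.$$
By convexity, the flow $N\sum_{\|x\|\le R}\psi_x\Theta_x$ has energy at most
$$N^2\sum_{\|x\|\le R}\psi_x\operatorname{Energy}(\Theta_x)\lesssim N^2\Big(\frac1{R^2}+\frac{R^2\log(2R)+R^\beta}{R^{\beta+2}}\Big)\lesssim\frac{N^2}{R^2},$$
where we used $\beta>2$. The sum of the inner and outer flows has at most twice the sum of their energies. Thomson's principle completes the proof. ∎

### F. Proof of Theorem 4

*Converse bounds.* Take any policy with finite average AoI. Choose a sequence $T\to\infty$ along which the average age of each class converges, and along which the expected number of transmissions per slot to class-$k$ UEs in state $x$ converges to a limit $b_k(x)$.

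Each BS transmits at most once per slot, and it can only serve a UE that is present. Hence $b\in\mathcal S$. The delivery rates of class $k$ are $p_kb_k$. Apply Lemma 1 to each class and average with weights $N_k/N$. The AoI of the policy is then at least $\mathcal A$ and at least $(2-\sqrt3)\mathcal B$.

*Achievability in (a).* Fix $b\in\mathcal S$ and run request-and-select. Consider one UE of class $k$, and put $s=p_kb_k/\rho_k$. Draw a success indicator for this UE in every slot, whether or not it is served. Call a slot a *chance* if the UE makes a request and its indicator is a success. Given its trajectory, the slots are chances independently, with probabilities $s_{X(t)}$.

Let $t_1<\dots<t_J$ be its chances before slot $T$. Put $t_0=0$, $t_{J+1}=T$, $\Delta_l=t_{l+1}-t_l$ and $Q=\sum_{l=0}^J\Delta_l^2$. If every chance were a delivery, the total age up to $T$ would be $(Q+T)/2$. Since $1-s\le1/(1+s)$, definition (2) gives
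$$\tfrac12(\mathbb EQ+T)\le T\,B_k(s). \tag{19}$$

Let $Y_l$ be the number of other requesters in the cell of the UE in slot $t_l$. Given the UE's own trajectory, requests and indicators, $Y_l$ has mean at most one, because the UEs are independent and $b\in\mathcal S$. Hence
$$\mathbb E\sum_{l=1}^JY_l\Delta_l^2\le\mathbb EQ. \tag{20}$$

Now condition on everything except the choices made by the BSs. The chances become deliveries independently, with probabilities $1/(1+Y_l)$. For $t_l<t\le t_{l+1}$, the conditional mean age is $t-t_l+\eta_l$, where
$$\eta_0=0,\qquad\eta_l=\frac{Y_l}{1+Y_l}(\eta_{l-1}+\Delta_{l-1}).$$
The conditional mean of the total age is thus $(Q+T)/2+S$, with $S=\sum_l\eta_l\Delta_l$.

If $Y_l=0$, then $\eta_l=0$. If $Y_l\ge1$, then $(\eta_{l-1}+\Delta_{l-1})^2-\eta_l^2\ge2\eta_l^2/Y_l$. Summing and shifting the index,
$$\sum_{l:Y_l\ge1}\frac{2\eta_l^2}{Y_l}\le\sum_{l=0}^J\big((\eta_l+\Delta_l)^2-\eta_l^2\big)=2S+Q.$$
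By the Cauchy–Schwarz inequality and (20),
$$(\mathbb ES)^2\le\big(\mathbb ES+\tfrac12\mathbb EQ\big)\,\mathbb EQ.$$
Hence $\mathbb ES\le\frac{1+\sqrt3}2\,\mathbb EQ$. By (19), the expected total age of the UE is at most $(2+\sqrt3)\,T\,B_k(s)$. Average over the UEs and take the infimum over $b$. This proves (a), and it shows that $\mathsf{AoI}^*$ is finite.

*Achievability in (b).* We may assume $9\rho_{\min}^{-1/6}<1$, which forces $N_k\ge2$ for every $k$. Fix $b\in\mathcal S$ with a finite objective in $\mathcal A$. Then $p_kb_k\ne0$ for every $k$.

Restricted to class $k$, time-shared MMW is a token policy of Appendix B with $c=p_kb_k$. Its groups are the sets of states that lie in a common cell. By (13), the average age $H_k$ of class $k$ satisfies
$$(1-9\rho_{\min}^{-1/6})H_k\le A_k(p_kb_k).$$
Average with weights $N_k/N$ and take the infimum over $b$. ∎
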